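# Sharp Scalar Tail Bounds and Convex Domination of Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ be arbitrarily dependent, let $Y_1,\dots,Y_n$ be independent with the same marginals, and let the $\varepsilon_i$ be random signs. We determine, up to a universal factor, the least $a\ge1$ such that every centered vector valued sum $\sum f_i(X_i)$ is dominated in the convex order by $a\sum\varepsilon_if_i(Y_i)$. Two conditions are necessary and sufficient: a Bernstein bound for the Laplace transforms of real sums, and the existence of a thinning of the sample whose joint laws lie below the product laws.

As a consequence, suppose that the $X_i$ have a common atomless law and that all bounded centered real sums $\sum f(X_i)$ obey Bennett's inequality, with the variance multiplied by $K$ and the exact bound on the summands. Then all centered Banach valued sums $\sum f(X_i)$ are dominated by a constant multiple of a symmetrized i.i.d. sum of $Kn$ terms. This fails, even for Doeblin chains, if the bound on the summands is multiplied by any factor larger than one. We give applications to negatively correlated binary variables and to stationary aperiodic regenerative processes whose cycle densities decay exponentially in $L^2$.

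*AMS 2020 subject classification:* Primary 60E15, Secondary 60J05, 60K05, 60B11.

*Keywords and phrases:* Probability inequalities, convex order, symmetrization, regenerative process, negative dependence.

## 1 Introduction

Let $X=(X_i)$ be a stationary Markov chain with law $\mu$, or any other dependent sample, and let $f$ be a function with $\mu(f)=0$. One would like the sum $\sum_{i\le n}f(X_i)$ to satisfy the probability inequalities known for independent variables. Bertail and Clémençon [5] treat the inequalities of Bennett and of Fuk and Nagaev for regenerative chains. They note that their argument could be adapted to other inequalities and to processes that are not Markovian.

Later work has mostly treated one inequality and one dependence structure at a time. Bernstein bounds for real sums have been proved by regeneration [1, 11], by spectral methods [18] and by resolvent estimates [26]. Suprema of empirical processes are studied in [20] under uniform mixing, and in [1] with a factor $\log n$. Vector valued sums are studied in [14] for $L^p$ spaces, and in [19] for bounded functions with values in a general Banach space. A similar gap between scalar and vector results exists under negative dependence. Harvey and Olver [8] observed that matrix inequalities were not known to follow from negative correlation, and Kyng and Song [10] proved one under the much stronger assumption that the law is strongly Rayleigh.

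A comparison in the convex order transfers all such inequalities at once. Hoeffding [9] proved one for sampling without replacement, and Shao [21] proved one for real sums of negatively associated variables. The result closest to ours is that of van Handel [25]: a vector whose linear forms are subgaussian is dominated in the convex order by a multiple of a Gaussian vector. Gaussian comparison does not capture the Poissonian part of Bennett's bound, and it does not apply to heavy tailed summands.

Here the comparison is with the symmetrized independent sample itself. Theorem 1 characterizes the samples for which it holds, with no Markov, mixing or stationarity assumption. Theorem 2 shows that, for an atomless law, Bennett's inequality for real sums is already sufficient, provided that the bound on the summands enters with its exact value. Proposition 3 shows that this proviso is needed.

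The proof uses three earlier ideas. The first is the decomposition theorem for random series of functions [23], which rests on the work of Bednorz and Latała [2] and of Bednorz and Martynek [3]. The second is Liu's tensorization argument [13], as used in [25]. The third is the comparison of positive sums under spread measures, studied by Park and Pham [17]. For this we use a product space version of a second moment identity which, for subsets of a finite set, is to our knowledge due to Li [12].

Section 2 introduces the two conditions, states the results and proves Theorem 1. The remaining proofs are in Section 3.

## 2 Probability Inequalities for Dependent Samples

Let $X=(X_1,\dots,X_n)$, where $X_i$ has law $\mu_i$ on a Polish space $E_i$. For $I\subset\{1,\dots,n\}$ write $X_I=(X_i)_{i\in I}$ and $\mu_I=\bigotimes_{i\in I}\mu_i$. Let $Y_{i,r}\sim\mu_i$, $r\ge 1$, and uniform signs $\varepsilon_{i,r}$ all be independent. The letter $L$ denotes a universal constant that may change from line to line.

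We fix a partition of $\{1,\dots,n\}$ into *strata*, on each of which $(E_i,\mu_i)$ is constant. A *test family* $f=(f_i)$ consists of bounded measurable functions $f_i:E_i\to\mathbb R^d$ with $\mu_i(f_i)=0$, the function being the same throughout each stratum. Unless stated otherwise the strata are singletons, so the $f_i$ are unrelated. A single stratum corresponds to sums $\sum f(X_i)$. Put
$$S_X(f)=\sum_{i=1}^nf_i(X_i),\qquad S^K(f)=\sum_{i=1}^n\sum_{r=1}^K\varepsilon_{i,r}f_i(Y_{i,r}).$$
For a real family, let $v(f)=\sum_i\mu_i(f_i^2)$ and $M(f)=\max_i\|f_i\|_\infty$.

Let $H(u)=(1+u)\log(1+u)-u$. For independent variables, Bennett's inequality [4] states that, with $C=K=1$,
$$\mathbb P(S_X(f)\ge x)\le C\exp\Big\{-\frac{Kv}{M^2}H\Big(\frac{Mx}{Kv}\Big)\Big\}\quad\text{whenever } v(f)\le v,\ M(f)\le M,\ x>0. \tag{1}$$

### 2.1 The comparison approach

For a real $a\ge1$ and an integer $K\ge1$, we consider three properties of $X$.

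**D$(a,K)$ (domination).** For every $d$, every test family $f$ and every convex $\Phi:\mathbb R^d\to\mathbb R$,
$$\mathbb E\,\Phi(S_X(f))\le\mathbb E\,\Phi(aS^K(f)). \tag{2}$$

**B$(a,K)$ (Bernstein).** For every real test family with $M(f)\le1/a$,
$$\log\mathbb E\,e^{S_X(f)}\le a^2K\,v(f).$$

**T$(a,K)$ (thinning).** On an extension of the probability space there is a random set $R\subset\{1,\dots,n\}$ such that, for all $i$ and $I$,
$$\mathbb P(i\in R\mid X)\ge 1/a\ \text{ a.s.},\qquad \mathbb P(I\subset R,\ X_I\in\cdot\,)\le K^{|I|}\mu_I .$$

Properties B and T become weaker as $a$ increases. If the law of $X_I$ is at most $(aK)^{|I|}\mu_I$ for every $I$, then T$(a,K)$ holds: keep each index independently with probability $1/a$. In general $R$ may depend on $X$, which allows unbounded densities.

Inequality (2) extends to centered Bochner integrable $f_i$ with values in a separable Banach space, and to continuous convex $\Phi\ge0$. To see this, replace $f_i$ by its conditional expectations on finite partitions that increase to the Borel $\sigma$-field. Then use Fatou's lemma on the left and Jensen's inequality on the right.

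A family of independent sums can be uniformly small for two reasons: its terms cancel, or their absolute values have a small sum. Property B transfers the first mechanism to $X$, and property T transfers the second.

### 2.2 Main results

**Theorem 1.**

*(i) For any choice of strata, B$(a,K)$ and T$(a,K)$ together imply D$(La,K)$.*

*(ii) If the strata are singletons, D$(a,1)$ implies B$(a,1)$ and T$(3a,1)$.*

*Hence, for singleton strata and $K=1$, the best constants in the three properties satisfy*
$$\tfrac13\max(a_B,a_T)\le a_D\le L\max(a_B,a_T).$$

**Theorem 2.** *Let $X_1,\dots,X_n$ have a common atomless law $\mu$. Suppose that (1) holds, for some $C\ge1$ and some integer $K\ge1$, for all sums $\sum_i f(X_i)$ with $f$ real, bounded and centered. Then there is a constant $a$, depending only on $C$, such that*
$$\mathbb E\,\Phi\Big(\sum_{i=1}^nf(X_i)\Big)\le\mathbb E\,\Phi\Big(a\sum_{j=1}^{Kn}\varepsilon_jf(Y_j)\Big) \tag{3}$$
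*for every centered integrable $f$ with values in a separable Banach space and every continuous convex $\Phi\ge0$. Here the $Y_j$ are i.i.d. with law $\mu$ and the $\varepsilon_j$ are independent uniform signs.*

**Proposition 3.** *For every $\theta>1$ there is a stationary reversible Markov chain, with atomless law $\mu$ and kernel $\Pi(x,\cdot)\ge\mu/2$, that has the following properties for every $n$. Inequality (1) holds with $C=K=1$ when $(v,M)$ is replaced by $(\theta v,\theta M)$ on its right-hand side. Inequality (3) requires $a\ge n$, whatever the value of $K$.*

**Remark 1** (ON THE INEQUALITIES THAT ARE TRANSFERRED). Any moment or Laplace transform bound for norms of symmetric independent sums passes to $X$ through (2) or (3). For example, let $\mathcal F$ be a countable class of centered functions with $|f|\le M$ and $\mu(f^2)\le\sigma^2$. Put
$$\mathcal R=\mathbb E\sup_{\mathcal F}\Big|\sum_{j\le Kn}\varepsilon_jf(Y_j)\Big|,\qquad V=Kn\sigma^2+2M\mathcal R .$$
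Under the assumptions of Theorem 2, Bousquet's Laplace transform bound [6] gives
$$\mathbb P\Big(\sup_{\mathcal F}\Big|\sum_{i\le n}f(X_i)\Big|\ge a(\mathcal R+x)\Big)\le\exp\Big\{-\frac V{M^2}H\Big(\frac{Mx}V\Big)\Big\}.$$
Thus Bennett's inequality for single functions implies its uniform version, with no entropy condition and no factor $\log n$.

**Remark 2** (ON THE TWO CONDITIONS). Neither condition can be dropped. The chain of Proposition 3 satisfies B uniformly in $n$, as its proof shows. On the other hand, $n$ repetitions of one random sign satisfy T$(2,1)$, while D$(a,1)$ forces $a\ge\sqrt n$.

**Remark 3** (ON SIGNS AND CONSTANTS). For even $\Phi$, the usual desymmetrization removes the signs at the cost of a factor 2. We do not claim this for general $\Phi$. The constant $L$ comes from the two theorems quoted below and is not made explicit.

For a finite set $\Theta$ with a pseudometric $d$, let
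$$\gamma_\alpha(\Theta,d)=\inf\max_{t\in\Theta}\sum_{k\ge0}2^{k/\alpha}d(t,\Theta_k),$$
where the infimum is over subsets with $|\Theta_0|=1$ and $|\Theta_k|\le2^{2^k}$.

**Theorem A** (decomposition theorem, [23, Theorem 11.1.1]). *Let $U_j$ be finitely many independent variables, let $u_j^t$, $t\in\Theta$, be bounded real functions, and let $\sigma=\mathbb E\max_t|\sum_j\varepsilon_ju^t_j(U_j)|$. Then one can write $u_j^t=g_j^t+h_j^t$ with*
$$\gamma_2(\Theta,d_2)+\gamma_1(\Theta,d_\infty)\le L\sigma,\qquad\mathbb E\max_t\sum_j|h_j^t(U_j)|\le L\sigma,$$
*where $d_2(s,t)^2=\sum_j\mathbb E(g_j^s-g_j^t)^2(U_j)$ and $d_\infty(s,t)=\max_j\|(g_j^s-g_j^t)(U_j)\|_\infty$.*

**Theorem B** (generic chaining, [23, Chapter 4]). *Let $d,d'$ be pseudometrics on $\Theta$. Suppose that*
$$\mathbb P\big(|Z_s-Z_t|>d(s,t)\sqrt x+d'(s,t)x\big)\le2e^{-x}$$
*for all $s,t$ and $x>0$. Then $\mathbb E\max_{s,t}|Z_s-Z_t|\le L(\gamma_2(\Theta,d)+\gamma_1(\Theta,d'))$.*

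**Proof of Theorem 1.** We compare in turn maxima of positive sums, maxima of centered sums, and general convex functions. The fourth step proves the converse.

**Step 1: positive sums.** The following lemma is proved in §3.1.

**Lemma 4** (COVERING BY TWO POINTS OF A LARGE SET). *Let $\lambda=\bigotimes_{j\in J}\lambda_j$ be a finite product of probability measures on Polish spaces. Let $Z$ be a random point of the product and $R'$ a random subset of $J$, with $\mathbb P(I\subset R',Z_I\in\cdot)\le\lambda_I$ for all $I\subset J$. Let $A$ be a set with $\lambda(A)>0$. Let $\mathcal B$ be an event on which no pair $y,y'\in A$ satisfies $Z_j\in\{y_j,y_j'\}$ for all $j\in R'$. Then*
$$\mathbb P(\mathcal B)\le\frac{1-\lambda(A)}{\lambda(A)}.$$

We claim that T$(a,K)$ implies, for finitely many families of bounded functions $h_i^t\ge0$,
$$\mathbb E\max_t\sum_ih_i^t(X_i)\le2a\,\mathbb E\,\Psi(Y),\qquad\text{where }\ \Psi(y)=\max_t\sum_i\sum_{r\le K}h_i^t(y_{i,r}). \tag{4}$$

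Let $W=\max_t\sum_{i\in R}h_i^t(X_i)$. Evaluate this sum at an $X$-measurable maximizer of the full sum and condition on $X$. This shows that the left side of (4) is at most $a\,\mathbb EW$.

Choose $r_1,\dots,r_n$ uniformly in $\{1,\dots,K\}$, independently of each other and of $(X,R)$. Put $R'=\{(i,r_i):i\in R\}$ and $Z_{i,r}=X_i$. Then $(R',Z)$ satisfies the assumption of Lemma 4 with $\lambda_{i,r}=\mu_i$. So does the juxtaposition of $N$ independent copies of $(R',Z)$.

Fix $\delta>0$ and let
$$A_N=\Big\{(y^1,\dots,y^N):\ \sum_k\Psi(y^k)\le N(\mathbb E\Psi(Y)+\delta)\Big\}.$$
The product measure of $A_N$ tends to 1. If two points of $A_N$ cover the retained coordinates, then $\sum_kW_k\le2N(\mathbb E\Psi(Y)+\delta)$, because $h_i^t\ge0$. By Lemma 4, this inequality holds with probability tending to 1. The law of large numbers gives $\mathbb EW\le2(\mathbb E\Psi(Y)+\delta)$, and (4) follows.

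**Step 2: centered sums.** Let $f^t$, $t\in\Theta$, be finitely many real test families, with $f^{t_0}=0$ for some $t_0$. We show that
$$\mathbb E\max_tS_X(f^t)\le La\,\sigma,\qquad\text{where }\ \sigma=\mathbb E\max_tS^K(f^t). \tag{5}$$

By symmetry, $\mathbb E\max_t|S^K(f^t)|\le2\sigma$. Theorem A, applied to the variables $Y_{i,r}$, gives $f_i^t=g^t_{i,r}+h^t_{i,r}$. Subtracting the decomposition of $f^{t_0}$, we may assume that both parts vanish at $t_0$. This leaves the distances unchanged and at most doubles the bound on the second part.

Let $g_i^t$ and $h_i^t$ be the averages of $g^t_{i',r}$ and $h^t_{i',r}$ over $r\le K$ and over $i'$ in the stratum of $i$. Then $f_i^t=g_i^t+h_i^t$, and convexity gives
$$K\sum_i\mu_i\big((g_i^s-g_i^t)^2\big)\le d_2(s,t)^2,\qquad\max_i\|g_i^s-g_i^t\|_\infty\le d_\infty(s,t). \tag{6}$$
The same averages are obtained by permuting the pairs $(i,r)$ uniformly at random within each stratum. Such permutations preserve the law of $(Y_{i,r})$, so convexity also gives
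$$\mathbb E\max_t\sum_{i,r}|h_i^t|(Y_{i,r})\le L\sigma. \tag{7}$$

Put $Z_t=\sum_i\big(g_i^t(X_i)-\mu_i(g_i^t)\big)$. By (6) and B$(a,K)$,
$$\log\mathbb E\,e^{\lambda(Z_s-Z_t)}\le\lambda^2a^2d_2(s,t)^2\qquad\text{when }\ 2a|\lambda|\,d_\infty(s,t)\le1 .$$
Chernoff's bound yields the assumption of Theorem B with $d=2ad_2$ and $d'=4ad_\infty$. Since $Z_{t_0}=0$, we get $\mathbb E\max_tZ_t\le La\sigma$. Finally,
$$S_X(f^t)\le Z_t+\sum_i|h_i^t|(X_i)+\sum_i\mu_i(|h_i^t|).$$
By (4) and (7), the maximum of the second term has mean at most $La\sigma$. By (7), the third term is at most $L\sigma$ for every $t$. This proves (5).

**Step 3: tensorization.** Let $X^1,\dots,X^N$ be independent copies of $X$, each with its own strata. Their juxtaposition satisfies B$(a,K)$ and T$(a,K)$. Hence (5) applies to it with a constant $a'=La$ that does not depend on $N$.

By monotone convergence, it suffices to prove (2) for $\Phi(z)=\max_{u\in U}(\langle u,z\rangle+b_u)$ with $U\subset\mathbb R^d$ finite. Both sums in (2) are centered, so we may subtract a linear function from $\Phi$. We thus assume that $0\in U$ and $b_0=\max_ub_u$.

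Let $u_k$ be a maximizer at $z=S_{X^k}(f)$, chosen by a fixed rule, and put $\beta=\mathbb E\,b_{u_1}$. For $\delta>0$, define
$$\Theta_N=\Big\{t\in U^N:\ \sum_kb_{t_k}\ge N(\beta-\delta)\Big\}.$$
This set contains $0$, and it contains $(u_1,\dots,u_N)$ with probability tending to 1. As $S_X(f)$ is bounded,
$$\mathbb E\max_{t\in\Theta_N}\sum_k\langle t_k,S_{X^k}(f)\rangle\ge N\big(\mathbb E\Phi(S_X(f))-\beta-o(1)\big).$$
Let $S_1,\dots,S_N$ be independent copies of $S^K(f)$. Since $\langle t_k,a'S_k\rangle\le\Phi(a'S_k)-b_{t_k}$,
$$a'\,\mathbb E\max_{t\in\Theta_N}\sum_k\langle t_k,S_k\rangle\le N\big(\mathbb E\Phi(a'S^K(f))-\beta+\delta\big).$$
By (5), the left side of the first display is at most the left side of the second. Letting $N\to\infty$ and then $\delta\to0$ proves (i).

**Step 4: the converse.** Assume D$(a,1)$. Since $\cosh x\le1+x^2$ for $|x|\le1$, the choice $\Phi=\exp$ gives B$(a,1)$.

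Fix a finite partition of each $E_i$, and let $\mathcal G$ be the $\sigma$-field generated by the cells containing $X_1,\dots,X_n$. As $B$ ranges over the cells, the vector $(1_B(X_i)-\mu_i(B))_{i,B}$ is dominated in the convex order by $(a\varepsilon_i(1_B(Y_i)-\mu_i(B)))_{i,B}$. Strassen's theorem [22] therefore gives a coupling of $X$ with $(\varepsilon,Y)$ such that
$$a\,\mathbb E\big[\varepsilon_i(1_B(Y_i)-\mu_i(B))\mid\mathcal G\big]=1_B(X_i)-\mu_i(B)\qquad\text{for all }i,B.$$
Take for $B$ the cell $B_i$ containing $X_i$, and let $m_i=\mu_i(B_i)$. We obtain $\mathbb P(Y_i\in B_i\mid\mathcal G)\ge1/a-2m_i$.

With probability $2/3$, replace the whole vector $Y$ by a copy independent of $X$. Then put $R=\{i:Y_i\in B_i\}$. We have
$$\mathbb P(i\in R\mid\mathcal G)\ge\frac13\Big(\frac1a-2m_i\Big)+\frac23m_i=\frac1{3a}.$$
If $A$ is a union of products of cells, then $\mathbb P(I\subset R,X_I\in A)\le\mathbb P(Y_I\in A)=\mu_I(A)$.

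Now let the partitions increase to the Borel $\sigma$-fields. Along a subsequence, the finitely many functions $\mathbb P(R=J\mid\mathcal G)$ converge weakly in $L^2$ to functions $q_J(X)\ge0$ with sum 1. Draw $R=J$ with conditional probability $q_J(X)$. Both inequalities pass to the limit, and the second extends to all Borel sets by the monotone class theorem. This is T$(3a,1)$. $\square$

### 2.3 Applications

**Corollary 5** (NEGATIVE CORRELATION). *Let $X_i\in\{0,1\}$ have means $p_i$, and suppose that for every $I$,*
$$\mathbb E\prod_{i\in I}X_i\le\prod_{i\in I}p_i,\qquad\mathbb E\prod_{i\in I}(1-X_i)\le\prod_{i\in I}(1-p_i).$$
*Then D$(L,1)$ holds.*

This covers all negatively associated sampling designs. It also gives, up to a universal constant, the extension to matrices discussed in [8]. Let the $A_i$ be symmetric $d\times d$ matrices of norm at most $M$, and let $v=\|\sum p_i(1-p_i)A_i^2\|$. The trace exponential is convex, so Tropp's bound on its mean for independent sums [24] gives
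$$\mathbb P\Big(\Big\|\sum_i(X_i-p_i)A_i\Big\|\ge Lx\Big)\le2d\exp\Big\{-\frac{x^2}{2(v+Mx/3)}\Big\}.$$

Next, let $(X_i)_{i\in\mathbb Z}$ be a stationary regenerative process with marginal law $\mu$, not necessarily Markovian. Let $\xi_t$ be the indicator that a cycle starts at time $t$. Given $\xi_t=1$ and the past, this cycle has the law of a generic cycle $\omega=(\omega_1,\dots,\omega_\tau)$. With $\alpha=\mathbb E\tau$, the occupation formula reads
$$\mathbb E\sum_{j\le\tau}\delta_{\omega_j}=\alpha\mu. \tag{8}$$

**Theorem 6** (REGENERATIVE PROCESSES). *Suppose that $\tau$ is aperiodic and that each measure $\mathbb P(\tau=\ell,\ \omega\in\cdot)$ has a density $w_\ell$ with respect to $\mu^{\otimes\ell}$. Suppose also that $\|w_\ell\|_{L^2(\mu^{\otimes\ell})}=O(e^{-\delta\ell})$ for some $\delta>0$. Then $(X_1,\dots,X_n)$ satisfies D$(a,1)$ with a constant $a$ independent of $n$.*

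*The same conclusion holds for a stationary Markov chain whose $m$-step kernels have, for large $m$, densities $p_m$ with respect to $\mu$ such that $p_m\to1$ in $L^4(\mu\otimes\mu)$.*

Doeblin's condition is not required. For instance, Mehler's formula shows that the last assumption holds for stationary Gaussian autoregressions of order one. In contrast with the bounds of [5], the resulting inequalities involve only the laws of the $f_i$ under $\mu$. The cycles enter only through $a$.

## 3 Technical Details

### 3.1 Proof of Lemma 4

For $I\subset J$, define
$$\varphi_I(z_I)=\Big(\bigotimes_{j\in I}(\delta_{z_j}-\lambda_j)\otimes\lambda_{J\setminus I}\Big)(A).$$
These functions form the orthogonal Hoeffding decomposition of $1_A$. Hence $\varphi_\emptyset=\lambda(A)$ and $\sum_I\lambda_I(\varphi_I^2)=\lambda(A)$.

Consider the random signed measure $\nu=\bigotimes_j\nu_j$ on pairs $(y,y')$, where
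$$\nu_j=\lambda_j\otimes\lambda_j-1_{\{j\in R'\}}(\delta_{Z_j}-\lambda_j)\otimes(\delta_{Z_j}-\lambda_j).$$
For $j\in R'$ we have $\nu_j=\delta_{Z_j}\otimes\lambda_j+\lambda_j\otimes\delta_{Z_j}-\delta_{Z_j}\otimes\delta_{Z_j}$. This measure is carried by the set where $Z_j\in\{y_j,y_j'\}$. Therefore, on $\mathcal B$,
$$0=\nu(A\times A)=\sum_{I\subset R'}(-1)^{|I|}\varphi_I(Z_I)^2 .$$
Isolating the term $I=\emptyset$ and taking expectations gives
$$\lambda(A)^2\,\mathbb P(\mathcal B)\le\sum_{I\ne\emptyset}\mathbb E\big[1_{\{I\subset R'\}}\varphi_I(Z_I)^2\big]\le\sum_{I\neq\emptyset}\lambda_I(\varphi_I^2)=\lambda(A)-\lambda(A)^2.\qquad\square$$

### 3.2 Proof of Theorem 2

We use a single stratum. An independent uniform permutation of the sample changes neither the assumption nor the conclusion, so we may suppose that $X$ is exchangeable. Below, $c$ denotes constants depending only on $C$.

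*The thinning property.* Fix $k\le n$. Let $B_1,\dots,B_k$ be disjoint sets of measure $p$, and let $N$ be the number of sample points in their union $B$. Apply (1) to $f=1_B-kp$, with $M=1$, $v=nkp$ and $x=j-nkp$. Since $H(u)\ge u\log(u/e)$, for each integer $j\ge1$,
$$\mathbb P(N\ge j)\le C\Big(\frac{eKnkp}{x}\Big)^{x}=(C+o(1))\Big(\frac{eKnkp}{j}\Big)^j \tag{9}$$
as $p\to0$, uniformly in the sets. By exchangeability and the bound $n!/(n-k)!\ge(n/e)^k$,
$$\mathbb P(X_1\in B_1,\dots,X_k\in B_k)\le\frac{(n-k)!}{n!}\,\mathbb P(N=k)+\mathbb P(N>k)\le(C+o(1))(e^2Kp)^k. \tag{10}$$

Now let $A_1,\dots,A_k$ be arbitrary Borel sets. As $\mu$ is atomless, the atoms of the partition they generate can be cut into cells of measure $p$, leaving a remainder of measure at most $2^kp$. The sample meets this remainder with probability $O(p)$. By (9) with $k=1$ and $j=2$, the probability that some cell contains two sample points is also $O(p)$.

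Sum (10) over the $k$-tuples of distinct cells in $A_1\times\dots\times A_k$. There are at most $\prod_i(\mu(A_i)/p)$ of them, so letting $p\to0$ gives
$$\mathbb P(X_1\in A_1,\dots,X_k\in A_k)\le C(e^2K)^k\prod_i\mu(A_i).$$
By the monotone class theorem, for every $I$,
$$\mathbb P(X_I\in\cdot)\le(Ce^2K)^{|I|}\mu_I. \tag{11}$$
Thus T$(Ce^2,K)$ holds.

*The Bernstein property.* Let $f$ be real, bounded and centered. Put $S=S_X(f)$, $w=Kv(f)$ and $M=M(f)$. Applying (1) to $\pm f$ and using $H(u)\ge u^2/(2+2u/3)$, we get
$$\mathbb P\big(|S|>\sqrt{2wx}+Mx\big)\le2Ce^{-x}.$$
So $|S|$ is stochastically smaller than $\sqrt{2w\zeta}+M\zeta$, where $\zeta-\log(2C)$ is a standard exponential variable. Since $S$ is centered, symmetrization and convexity give, for $M\le1/16$,
$$\mathbb E\,e^{2S}\le\mathbb E\cosh(4S)\le\tfrac12\mathbb E\cosh\big(8\sqrt{2w\zeta}\big)+\tfrac12\mathbb E\cosh(8M\zeta)\le e^{c(w+M^2)}. \tag{12}$$

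It remains to remove the term $M^2$. Suppose that $M\le1/32$. If $w\ge1$, then (12) already gives $\log\mathbb Ee^S\le cw$.

If $0<w<1$, put $h=f1_{\{|f|>\sqrt w\}}$, $f''=h-\mu(h)$ and $f'=f-f''$. Then $M(f')\le\min(2\sqrt w,1/16)$ and $v(f')\le v(f)$, so (12) gives $\log\mathbb E\,e^{2S_X(f')}\le cw$.

For the other part, note that $n\mu(|h|)\le\sqrt w/K$, that $|e^{2h}-1|\le3|h|$, and that $e^{2h}-1\le2h+4h^2$. Expand $\prod_i\big(1+(e^{2h(X_i)}-1)\big)$ and apply (11) to the terms of degree at least two:
$$\mathbb E\,e^{2\sum_ih(X_i)}\le1+2n\mu(h)+4v(f)+\sum_{k\ge2}\frac{(3Ce^2\sqrt w)^k}{k!}\le e^{2n\mu(h)+cw}.$$
Hence $\log\mathbb E\,e^{2S_X(f'')}\le cw$, and the Cauchy–Schwarz inequality gives $\log\mathbb Ee^S\le cw$.

So B$(a,K)$ holds with $a$ depending only on $C$. Theorem 1(i) and the extension described in §2.1 complete the proof. $\square$

### 3.3 Proof of Proposition 3

Let $\mu$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. Choose $\rho\in(0,1)$ with $(1+\rho)/(1-\rho)=\theta$. At each step the chain, with equal probabilities, either draws a fresh point from $\mu$ or moves from $x$ to $\rho x+\sqrt{1-\rho^2}\,G$ with $G\sim\mu$.

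By Nelson's theorem [15], $\Pi$ is a contraction from $L^r(\mu)$ to $L^q(\mu)$ for $r=1+\rho$ and $q=1+1/\rho$. Since $1/r=1/\theta+1/q$, Hölder's inequality gives $\|g\,\Pi h\|_r\le\|g\|_\theta\|h\|_r$. Iterating yields the classical bound $\mathbb E\prod_ig_i(X_i)\le\prod_i\|g_i\|_\theta$. With $g_i=e^{\lambda f_i}$ and $\lambda\ge0$, we obtain
$$\log\mathbb E\,e^{\lambda S_X(f)}\le\frac{\theta v}{(\theta M)^2}\big(e^{\lambda\theta M}-1-\lambda\theta M\big).$$
Chernoff's bound gives the first assertion.

For the second, partition the state space according to the signs of the first $m$ coordinates. Call two cells *close* if their sign vectors have inner product at least $m\pi^{-1}\arcsin(\rho^n)$. Let $\mathcal C_m$ consist of the unions of at most $n$ pairwise close cells. Each of these sets has measure at most $n2^{-m}$. Take
$$f=(1_A-\mu(A))_{A\in\mathcal C_m},\qquad\Phi(z)=\Big(\max_Az_A-a\Big)_+ .$$

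With probability $2^{1-n}$, no fresh point is drawn between times 1 and $n$. On this event the signs of $X_i$ and $X_j$ have empirical correlation tending to $2\pi^{-1}\arcsin(\rho^{|i-j|})$. The whole sample then lies in one set of $\mathcal C_m$ for all large $m$. So the left side of (3) has lower limit at least $2^{1-n}(n-a)_+$ as $m\to\infty$.

With probability tending to 1, no two of $Y_1,\dots,Y_{Kn}$ lie in close cells. Each set of $\mathcal C_m$ then contains at most one of them. So the right side of (3) tends to 0, and therefore $a\ge n$. $\square$

### 3.4 Proof of Corollary 5

A real test family has the form $f_i(x)=c_i(x-p_i)$. If all $c_i\ge0$, expanding $\prod_i(1+(e^{c_i}-1)X_i)$ shows that $\mathbb E\,e^{S_X(f)}\le\prod_i\mu_i(e^{f_i})$. The same holds if all $c_i\le0$, by using $1-X_i$. Splitting the indices by sign and applying the Cauchy–Schwarz inequality, we get
$$\log\mathbb E\,e^{S_X(f)}\le\tfrac12\sum_i\log\mu_i(e^{2f_i})\le2v(f)\qquad\text{for }M(f)\le1/2 .$$
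Thus B$(2,1)$ holds.

If $p_i\le1/2$ for all $i\in I$, then
$$\mathbb P(X_I=x)\le\prod_{i:\,x_i=1}p_i\le2^{|I|}\mu_I(\{x\}).$$
By symmetry, the same final bound holds if $p_i>1/2$ for all $i\in I$. Choose one of the sets $\{i:p_i\le1/2\}$ and $\{i:p_i>1/2\}$ at random, and keep each of its elements independently with probability $1/2$. This gives T$(4,1)$, and Theorem 1 applies. $\square$

### 3.5 Proof of Theorem 6

*Splitting a cycle.* We iterate a classical way of dividing a square integrable kernel into a part with bounded row sums and a part with bounded column sums. Fix $\ell$. For $1\le k<\ell$, let $P_k(x_1,\dots,x_k)$ and $Q_k(x_{k+1},\dots,x_\ell)$ be the integrals of $w_\ell^2$ over the missing variables. By the inequalities of Cauchy–Schwarz and Markov, almost everywhere,
$$\int w_\ell\,1_{\{P_k\le Q_k\}}\,d\mu^{\otimes(\ell-k)}\le P_k^{1/2}\big(\|w_\ell\|_2^2/P_k\big)^{1/2}=\|w_\ell\|_2 .$$
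The integral vanishes where $P_k=0$. In the same way, the integral of $w_\ell1_{\{P_k>Q_k\}}$ over the first $k$ variables is at most $\|w_\ell\|_2$.

Define the *pivot* $\kappa$ of the cycle as the first $k$ with $P_k>Q_k$, or as $\ell$ if there is none. On $\{\kappa=k\}$ we have $P_{k-1}\le Q_{k-1}$ if $k>1$, and $P_k>Q_k$ if $k<\ell$. Therefore, for every nonempty $I$ contained in $[1,k)$ or in $(k,\ell]$,
$$\mathbb P(\tau=\ell,\ \kappa=k,\ \omega_I\in\cdot)\le\|w_\ell\|_2\,\mu^{\otimes I}. \tag{13}$$
Each time belongs to one of three classes: it precedes, equals or follows the pivot of its cycle.

*The thinning property.* Let $\Gamma=\sum_\ell\ell^2\|w_\ell\|_2$, so that $1\le\alpha\le\Gamma<\infty$. Let $R_0$ be one of the three classes, chosen uniformly and independently of the process.

The cycles divide a finite set $I$ into consecutive groups, in at most $2^{|I|}$ ways. On the event that prescribed disjoint intervals are cycles, the law of their contents is at most the product of the corresponding measures $w_\ell\,\mu^{\otimes\ell}$. We may therefore sum separately, for each group, over the position, length and pivot of its cycle.

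For the first and third classes, (13) bounds the contribution of a group by $\Gamma$ times the product measure. For the class of pivots, the groups are singletons, and (8) bounds each contribution by $\alpha\mu$. Hence
$$\mathbb P(I\subset R_0,\ X_I\in\cdot)\le(2\Gamma)^{|I|}\mu_I .$$
Keeping each point of $R_0$ independently with probability $1/(2\Gamma)$ gives T$(6\Gamma,1)$.

*The Bernstein property.* Here $c$ denotes constants depending only on the cycle law. Let $M(f)\le\delta/4$, and set $f_i=0$ outside $[1,n]$. With $\psi(x)=e^x-1-x$, define
$$F_t=\sum_{j\le\tau}f_{t+j-1}(\omega_j),\qquad m_t=\mathbb EF_t,\qquad e_t=\mathbb E\psi(F_t).$$
By (8) and the Cauchy–Schwarz inequality,
$$\sum_t|m_t|<\infty,\qquad\sum_tm_t=0,\qquad\sum_tm_t^2\le\alpha^2v(f).$$
Split $F_t$ according to the three classes, and use the convexity of $\psi$ and the bound $\psi(x)\le x^2e^{|x|}/2$. Applying (8) to the pivot and (13) to the other two classes gives
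$$\sum_te_t\le c\Big(\alpha+\sum_\ell\ell^3e^{3\delta\ell/4}\|w_\ell\|_2\Big)v(f)\le c\,v(f).$$

Since $\log\mathbb Ee^{F_t}\le m_t+e_t$, conditioning successively on the cycles that start in $[-N,n]$ and letting $N\to\infty$ with Fatou's lemma gives
$$\mathbb E\exp\Big\{S_X(f)-\sum_t\xi_t(m_t+e_t)\Big\}\le1 .$$
By the Cauchy–Schwarz inequality,
$$\big(\mathbb E\,e^{S_X(f)/2}\big)^2\le e^{cv(f)}\,\mathbb E\exp\Big\{\sum_t(\xi_t-1/\alpha)\,m_t\Big\}.$$

The length $\tau$ is aperiodic and has an exponential moment, because $\mathbb P(\tau=\ell)\le\|w_\ell\|_2$. So $\xi_t$ is a function of a stationary geometrically ergodic chain, namely the residual lifetime. For such a chain, Dedecker and Gouëzel [7] show that a function with oscillation at most $l_t$ in the $t$-th variable is subgaussian about its mean, with variance factor $c\sum l_t^2$. By truncation of the sum and Fatou's lemma, the last expectation is at most $\exp(c\sum m_t^2)\le e^{cv(f)}$.

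Thus B$(a,1)$ holds for some $a$ independent of $n$. Theorem 1 proves the first assertion.

*Markov chains.* Put
$$b(x)=\int|p_m(x,z)-1|\,\mu(dz),\qquad b'(y)=\int|p_m(z,y)-1|\,\mu(dz),\qquad \eta=\|p_m-1\|_1^{1/2}.$$
Then $p_{2m}(x,y)\ge1-b(x)-b'(y)$. For large $m$, let $s=(1-2\eta)^{1/2}1_{\{b\le\eta,\ b'\le\eta\}}$. The function $r=p_{2m}-s\otimes s$ is nonnegative, and $\|r\|_4\to0$ as $m\to\infty$. Fix $m$ with $\|r\|_4\le1/2$.

Nummelin's splitting [16] along this decomposition makes the $2m$-skeleton regenerative, with $\mathbb P(\tau=1)>0$ and
$$w_\ell(x_1,\dots,x_\ell)=s(x_1)\,r(x_1,x_2)\cdots r(x_{\ell-1},x_\ell)\,s(x_\ell).$$
The operator with kernel $r^2$ has Hilbert–Schmidt norm $\|r\|_4^2$, so $\|w_\ell\|_2\le2^{1-\ell}$. The skeleton therefore satisfies D$(a,1)$ for some $a$.

Finally, split $S_X(f)$ into its $2m$ residue classes. Convexity, followed by Jensen's inequality for the independent sum, gives D$(2ma,1)$ for the whole chain. $\square$
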